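# The Gaussian Fit as a Least-Squares Line: A Short Proof of the Spherical-Homoscedastic Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit-length feature vectors are often classified with Gaussian models, although they lie on a sphere. Hamsici and Martinez (2007) showed that for certain pairs of classes, called spherical-homoscedastic, this substitution leaves the Bayes classifier unchanged. Their proof treats the von Mises-Fisher, Bingham and Kent distributions separately. The first case rests on an inequality for modified Bessel functions, a step later repaired by Baricz (2015). In this paper, we obtain all three cases from a difference of squares and one integration by parts. The Gaussian log-likelihood ratio contains an affine factor, which we identify as a least-squares line. In the von Mises-Fisher case this line is a secant of a parabola, and its sign is then immediate. The proof uses no special functions and evaluates no moments or normalizing constants. For Kent distributions it gives necessary and sufficient conditions for the second decision hyperplanes to miss the sphere, correcting a factor of two in the original statement.

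**Keywords:** Directional Data, Spherical Distributions, Normal Distributions, Bayes Classifier, Least Squares.

## 1. Introduction

In text analysis, gene expression studies and computer vision, the length of a feature vector is often irrelevant and is removed by normalization. The data then lie on the unit sphere $S^{p-1}$, where the natural models are the von Mises-Fisher (vMF), Bingham and Kent distributions (Mardia and Jupp, 2000). Because their normalizing constants are awkward, each class is commonly replaced by the Gaussian in $\mathbb{R}^p$ with the same mean and covariance.

This practice needs a justification: *why should the Gaussian model make the same decisions as the true one?*

Hamsici and Martinez (2007, Theorems 6, 9 and 11) answered this for classes that differ by a suitable rotation. They showed that the Gaussian boundary consists of two hyperplanes. For Bingham classes, these are the two Bayes hyperplanes. For Kent classes, the first hyperplane is shared, and the second ones can be discarded under additional conditions. For vMF classes, the first hyperplane is the Bayes boundary and the second never meets the sphere.

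The last assertion is the difficult one. After the vMF moments are expressed through modified Bessel functions, it reduces to the Turán-type inequalities

$$0<I_\nu^2(\kappa)-I_{\nu-1}(\kappa)I_{\nu+1}(\kappa)<\frac{I_\nu^2(\kappa)}{\kappa},\qquad \nu=p/2. \tag{1}$$

The original proof deduced (1) from a stronger bound of Joshi and Bissu (1991). Baricz (2015) pointed out that this stronger bound is false. He completed the proof with a theorem of Gronwall (1932), which states that $\kappa I_\nu'(\kappa)/I_\nu(\kappa)-\kappa$ is decreasing for $\nu\ge 1/2$. This repaired argument is the closest earlier proof, and the only complete one we know. Related Bessel inequalities have been obtained from Riccati equations (Segura, 2021) and from integral representations (Paris and Vinogradov, 2020).

In this paper, we work directly with the distribution. The two-hyperplane structure, which is due to Hamsici and Martinez, follows for all families at once from a difference of squares. A single identity then relates the Gaussian classifier to the true one. It replaces the moment formulas, the Bessel recurrence and both inequalities in (1). It also settles the Bingham case, including the class label of each region.

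The techniques are standard, and we prove what we use. Integration by parts on the sphere underlies the estimators of Mardia et al. (2016) and Fischer et al. (2024). The Euclidean prototype of our identity is the fact that score matching with a Gaussian model returns the mean and covariance (Hyvärinen, 2005). The sign-change argument in the vMF case is the classical one for locating the zeros of orthogonal polynomials (Szegő, 1975, Section 3.3). Our contribution is to show that together they prove the equivalence.

Section 2 describes the models and their Gaussian fits. Section 3 contains the whole proof. Section 4 compares the results with the original ones, and Section 5 concludes. Appendix A lists the notation.

## 2. Spherical Data

### 2.1 Spherical Distributions

Let $p\ge2$. The first class has density $f(\mathbf{x})\propto\exp\{\kappa\mu^T\mathbf{x}+\mathbf{x}^T\mathbf{A}\mathbf{x}\}$ with respect to surface measure on $S^{p-1}$, where $\|\mu\|=1$ and $\mathbf{A}$ is symmetric. The second class has density $f(\mathbf{R}\mathbf{x})$ with $\mathbf{R}\in SO(p)$, so its parameters are $\mathbf{R}^T\mu$, $\kappa$ and $\mathbf{R}^T\mathbf{A}\mathbf{R}$. The equivalence theorems concern the following pairs (Hamsici and Martinez, 2007, Theorems 3, 7 and 10).

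* **vMF pairs.** Here $\mathbf{A}=\mathbf{0}$, $\kappa>0$ and $\mathbf{R}$ is arbitrary. We put $\mathbf{e}_1=\mu$. (If $\kappa=0$, the two classes coincide, and so do their Gaussian fits.)
* **Bingham pairs.** Here $\kappa=0$, and $\mathbf{R}$ is a rotation in the plane of two orthonormal eigenvectors $\mathbf{e}_1,\mathbf{e}_2$ of $\mathbf{A}$.
* **Kent pairs.** Here $\kappa>0$, $\mathbf{A}\mu=\mathbf{0}$ and $\operatorname{tr}\mathbf{A}=0$. The matrix $\mathbf{R}$ is a rotation by an angle $\theta$ in the plane of $\mathbf{e}_1=\mu$ and a unit eigenvector $\mathbf{e}_2\perp\mu$ of $\mathbf{A}$.

A rotation in a plane fixes the orthogonal complement of that plane. In each case, extend the chosen vectors to an orthonormal eigenbasis $\mathbf{e}_1,\dots,\mathbf{e}_p$ of $\mathbf{A}$, with eigenvalues $\alpha_i$. In these coordinates,

$$f(\mathbf{x})\propto\exp\Big\{\kappa x_1+\sum_{i=1}^p\alpha_ix_i^2\Big\}. \tag{2}$$

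### 2.2 The Gaussian Fit

Let $\mathbf{X}=(X_1,\dots,X_p)^T$ have density $f$. For each $i\ge2$, (2) is unchanged by $x_i\mapsto-x_i$. Hence the mean of $\mathbf{X}$ has the form $m\mathbf{e}_1$, its covariance has the form $\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, and $\lambda_i=E[X_i^2]$ for $i\geq2$. Every $\lambda_i$ is positive because $f$ is positive on the whole sphere. Since $f(\mathbf{x})/f(-\mathbf{x})=e^{2\kappa x_1}$, we have $m>0$ when $\kappa>0$ and $m=0$ when $\kappa=0$.

The Gaussian with these moments has density

$$g(\mathbf{x})\propto\exp\Big\{\frac{m}{\lambda_1}x_1-\sum_{i=1}^p\frac{x_i^2}{2\lambda_i}\Big\}, \tag{3}$$

which has the same form as (2). The second class is the law of $\mathbf{R}^T\mathbf{X}$, so its Gaussian fit is $g(\mathbf{R}\mathbf{x})$.

### 2.3 The Decision Rule

As in the original theorems, the priors are equal and the Gaussians are fitted to the true distributions. For a density $F$, write

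$$L_F(\mathbf{x})=\ln F(\mathbf{x})-\ln F(\mathbf{R}\mathbf{x}).$$

The classifier based on $F$ selects the first class where $L_F>0$ and the second where $L_F<0$. Its decision boundary is the set $L_F=0$. Our task is to compare the signs of $L_f$ and $L_g$ on the sphere.

## 3. Spherical-Homoscedastic Distributions

**Definition 1** (Hamsici and Martinez, 2007) *A pair of distributions is spherical-homoscedastic when the two have equal variance parameters and their Bayes boundary consists of hyperplanes.*

The variance parameters are $\kappa$ and the eigenvalues of $\mathbf{A}$ or, for a Gaussian, the eigenvalues of the covariance. Rotation preserves all of these, so only the boundary needs attention. We describe it with the vectors

$$\mathbf{w}=\mathbf{e}_1-\mathbf{R}^T\mathbf{e}_1,\qquad \mathbf{u}=\tfrac12(\mathbf{e}_1+\mathbf{R}^T\mathbf{e}_1).$$

Note that $\|\mathbf{u}\|\le1$.

**Lemma 2** *Let $F(\mathbf{x})\propto\exp\{bx_1+\sum_ic_ix_i^2\}$ be a density on $\mathbb{R}^p$ or $S^{p-1}$. Suppose that $\mathbf{R}$ is a rotation in the $(\mathbf{e}_1,\mathbf{e}_2)$-plane, or that $c_2=\dots=c_p$. Then*

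$$L_F(\mathbf{x})=(\mathbf{w}^T\mathbf{x})\,\ell_F(\mathbf{u}^T\mathbf{x}),\qquad\text{where }\ \ell_F(t)=b+2(c_1-c_2)t. \tag{4}$$

**Proof** Write the exponent as

$$bx_1+(c_1-c_2)x_1^2+c_2\|\mathbf{x}\|^2+\sum_{i\ge3}(c_i-c_2)x_i^2 .$$

Under either hypothesis, the last two terms are the same at $\mathbf{x}$ and at $\mathbf{y}=\mathbf{R}\mathbf{x}$. Therefore $L_F(\mathbf{x})=(x_1-y_1)\,[b+(c_1-c_2)(x_1+y_1)]$, which is (4). ■

Thus, unless the classes coincide, the boundary consists of a *first hyperplane* $\mathbf{w}^T\mathbf{x}=0$ and a possibly empty *second hyperplane* $\ell_F(\mathbf{u}^T\mathbf{x})=0$, and the pair is spherical-homoscedastic.

The lemma applies to both $f$ and $g$ for all three kinds of pair; in the vMF case, $\lambda_2=\dots=\lambda_p$ by symmetry. The two classifiers therefore share the factor $\mathbf{w}^T\mathbf{x}$, and it remains to compare

$$\ell_f(t)=\kappa+2(\alpha_1-\alpha_2)t\qquad\text{and}\qquad \ell_g(t)=\frac{t}{\lambda_2}-\frac{t-m}{\lambda_1}. \tag{5}$$

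The next result says that $\lambda_2\ell_g$ is the least-squares line for predicting $X_2^2\,\ell_f(X_1)$ from $X_1$.

**Lemma 3** *For every affine function $h:\mathbb{R}\to\mathbb{R}$,*

$$E\big[X_2^2\,\ell_f(X_1)\,h(X_1)\big]=\lambda_2\,E\big[\ell_g(X_1)\,h(X_1)\big]. \tag{6}$$

**Proof** The operator $D=x_1\partial_2-x_2\partial_1$ differentiates along the rotations of the $(\mathbf{e}_1,\mathbf{e}_2)$-plane. These preserve surface measure, so $D\varphi$ has integral zero over the sphere for every smooth $\varphi$. From (2) we get $Df=-x_2\ell_f(x_1)f$. Taking $\varphi=x_2h(x_1)f$ gives

$$E\big[X_2^2\,\ell_f(X_1)h(X_1)\big]=E[X_1h(X_1)]-\lambda_2h',$$

where the constant $h'$ is the slope of $h$. This slope equals $E[(X_1-m)h(X_1)]/\lambda_1$. By (5), substituting it yields (6). ■

We can now treat the three families in turn. For the vMF distribution, the function being fitted by least squares is a parabola vanishing at $\pm1$.

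**Theorem 4** *For a vMF pair, the second Gaussian hyperplane does not meet $S^{p-1}$. The Gaussian and Bayes classifiers agree at every point of the sphere, and their common boundary is $\mathbf{w}^T\mathbf{x}=0$.*

**Proof** Here $\ell_f=\kappa>0$, and $|\mathbf{u}^T\mathbf{x}|\le1$ on the sphere. By (4), it suffices to show that $\ell_g>0$ on $[-1,1]$.

The density is symmetric in $x_2,\dots,x_p$. In (6) we may therefore replace $X_2^2$ by the average of $X_2^2,\dots,X_p^2$, which is $(1-X_1^2)/(p-1)$. Hence the quadratic

$$r(t)=\lambda_2\ell_g(t)-\frac{\kappa}{p-1}(1-t^2)$$

satisfies $E[r(X_1)h(X_1)]=0$ for every affine $h$.

It follows that $r$ changes sign twice in $(-1,1)$. Otherwise, take $h=1$ if there is no sign change, and $h(t)=t-t_0$ if there is just one, at $t_0$. Then $rh$ has a fixed strict sign on $(-1,1)$ apart from finitely many zeros. Since $X_1$ has a density on this interval, $E[r(X_1)h(X_1)]\ne0$, a contradiction.

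Both roots of $r$ thus lie in $(-1,1)$. Its leading coefficient is positive, so $\lambda_2\ell_g(\pm1)=r(\pm1)>0$. Being affine, $\ell_g$ is positive on all of $[-1,1]$. ■

For the Bingham distribution both lines in (5) pass through the origin, and we need only compare their slopes.

**Theorem 5** *For a Bingham pair, $L_g$ is a positive constant multiple of $L_f$. The Gaussian and Bayes classifiers therefore agree at every point of the sphere. If $\alpha_1\neq\alpha_2$, their common boundary is $(\mathbf{w}^T\mathbf{x})(\mathbf{u}^T\mathbf{x})=0$.*

**Proof** Since $\kappa=m=0$, we have $\ell_f(t)=\ell_f'\,t$ and $\ell_g(t)=\ell_g'\,t$. With $h(t)=t$, (6) reads $E[X_1^2X_2^2]\,\ell_f'=\lambda_1\lambda_2\,\ell_g'$. Both coefficients are positive, and (4) gives the result. ■

For the Kent distribution, the answer can be read off from (4) and (5).

**Theorem 6** *For a Kent pair, the Gaussian and Bayes boundaries have the same first hyperplane, $\mathbf{w}^T\mathbf{x}=0$. Put $\rho=|\cos(\theta/2)|$. The second Kent hyperplane and the second Gaussian hyperplane miss $S^{p-1}$ if and only if, respectively,*

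$$\kappa>2\rho\,|\alpha_2|\qquad\text{and}\qquad m>\rho\,\Big|1-\frac{\lambda_1}{\lambda_2}\Big|. \tag{7}$$

*When both conditions hold, the two classifiers agree at every point of the sphere.*

**Proof** The first claim is contained in (4). As $\mathbf{x}$ ranges over the sphere, $\mathbf{u}^T\mathbf{x}$ ranges over $[-\rho,\rho]$, because $\|\mathbf{u}\|=\rho$. Since $\alpha_1=0$,

$$\ell_f(t)=\kappa-2\alpha_2t,\qquad \lambda_1\ell_g(t)=m-(1-\lambda_1/\lambda_2)\,t .$$

Both functions are positive at $0$. Each has no zero in $[-\rho,\rho]$ exactly when its condition in (7) holds, and it is then positive throughout that interval. When both conditions hold, $L_f$ and $L_g$ both have the sign of $\mathbf{w}^T\mathbf{x}$. ■

## 4. Comparison with the Original Results

In the numbering of Hamsici and Martinez (2007), our Lemma 2 gives their Theorems 2, 3, 7 and 10, Corollary 5 and Lemma 8. Our Theorem 4 gives their Proposition 4 and Theorem 6, and our Theorem 5 gives their Theorem 9. Our Theorem 6 gives their Theorem 11, with the correction explained in Section 4.2. Nothing in this section is needed for the proofs above.

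### 4.1 The Bessel Inequality

The proof of Theorem 4 also establishes the inequality for which Gronwall's theorem was previously invoked. With $\nu=p/2$, the standard vMF moment formulas are

$$m=\frac{I_\nu(\kappa)}{I_{\nu-1}(\kappa)},\qquad \lambda_2=\frac m\kappa,\qquad \lambda_1=1-m^2-\frac{(p-1)m}{\kappa}.$$

The inequality $\ell_g(1)>0$ says that $\lambda_2-\lambda_1<m\lambda_2$, that is, $m^2-(1-pm/\kappa)<m^2/\kappa$. The recurrence $I_{\nu-1}-I_{\nu+1}=(2\nu/\kappa)I_\nu$ gives $1-pm/\kappa=I_{\nu+1}/I_{\nu-1}$. Multiplying by $I_{\nu-1}^2$ now yields the upper bound in (1).

### 4.2 The Kent Conditions

In our notation, the original Theorem 11 asserts that both second hyperplanes miss the sphere when $\kappa>\alpha_2$ and $m>1-\lambda_1/\lambda_2$. Its proof states these conditions with absolute values:

$$\kappa>|\alpha_2|,\qquad m>|1-\lambda_1/\lambda_2|. \tag{8}$$

The second condition in (8) implies the second in (7). The first must be replaced by $\kappa>2|\alpha_2|$, which for $p=3$ is the usual unimodality restriction of Kent (1982). The factor is lost in the original proof where the normal vector $(\mathbf{R}^T\mu+\mu)/\cos(\theta/2)$, which has length two, is treated as a unit vector. With this replacement, Theorem 6 gives the original conclusion for every angle $\theta$.

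The correction cannot be avoided. Take $p=3$ and $(\alpha_1,\alpha_2,\alpha_3)=(0,\gamma\kappa,-\gamma\kappa)$, and let $\kappa\to0$ with $\gamma$ fixed. The density tends uniformly to the uniform one, so $m\to0$, $\lambda_2\to1/3$, $E[X_1X_2^2]\to0$ and $E[X_1^2X_2^2]\to1/15$. Applying (6) with $h=1$ and with $h(t)=t-m$ gives

$$m=\kappa E\big[X_2^2(1-2\gamma X_1)\big]=\frac\kappa3+o(\kappa),$$

$$\lambda_1-\lambda_2=\kappa E\big[X_2^2(1-2\gamma X_1)(X_1-m)\big]=-\frac{2\gamma\kappa}{15}+o(\kappa).$$

Hence $1-\lambda_1/\lambda_2=2\gamma\kappa/5+o(\kappa)$.

For $\gamma=2/3$ and small $\kappa$, both conditions in (8) hold. Yet when $3/4<\rho<1$, the factor $\ell_f(\mathbf{u}^T\mathbf{x})$ changes sign on the sphere while $\ell_g(\mathbf{u}^T\mathbf{x})$ stays positive, so the classifiers differ. The absolute values are needed as well. For $\gamma=-1$ and small $\kappa$ the one-sided conditions hold, but for any fixed $\rho>5/6$ both conditions in (7) fail.

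## 5. Conclusions

We have given a self-contained proof of the equivalence of spherical and Gaussian classification for spherical-homoscedastic pairs. Symmetry puts the true density and its Gaussian fit in the same algebraic form, so their log-likelihood ratios share a linear factor. Integration by parts identifies the other Gaussian factor as a least-squares line. This line is positive on $[-1,1]$ for vMF classes, and it is a positive multiple of the true factor for Bingham classes. For Kent classes, (7) states exactly when each of the two factors is positive on the sphere.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $f$, $g$ | density of the first class and of its Gaussian fit |
| $\kappa$, $\alpha_i$ | concentration and eigenvalues of $\mathbf{A}$ |
| $m$, $\lambda_i$ | length of the mean and eigenvalues of the covariance |
| $\mathbf{R}$, $\theta$ | rotation relating the classes, and its angle when planar |
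| $\mathbf{w}$, $\mathbf{u}$ | normals of the first and second hyperplanes |
| $L_F$, $\ell_F$ | log-likelihood ratio and its affine factor |
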